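\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Any Effort, at Most Quadratic Gain: White Noise Simulates Active Learning for Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
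\maketitle

\begin{abstract}
We ask how many samples active learning can save over white-noise excitation when the data are one trajectory of a linear system with Gaussian process noise. For systems of spectral radius at most one, we prove that the saving is at most quadratic, for every hypothesis class and every learning task. The reason is a simulation theorem. From one white-noise trajectory of length $(1+o(1))n_uT^2$, where $n_u$ is the number of inputs, an efficient algorithm reproduces the distribution of any adaptive feedback experiment of length $T$ and equal input power, up to vanishing error. The algorithm knows neither the system matrices nor the noise covariance, and the bound does not depend on them. The leading term is optimal within a factor of three, already for two stable hypotheses. The spectral condition is sharp: at every spectral radius above one, feedback can be exponentially faster than all open-loop inputs. The main step, of independent interest, turns one trajectory into nearly independent restarted trajectories at an additive cost. Finally, we show that the largest gain available near a given stable system is a normalized peak of its frequency response, and that with restarts the quadratic bound also holds for explosive and partially observed systems.
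\end{abstract}

\section{Introduction}
Anyone who collects data from a dynamical system has to decide how to excite it. White noise requires no planning and no knowledge of the system. A designed input can exploit prior knowledge, react to the observed state and aim at the quantity of interest, but it has to be computed and implemented online. The choice depends on how many samples design can save.

\citet{CJI} posed this question for identifying a linear system from a finite class $\SSet$. They compared white noise with an oracle input through the mean and the largest eigenvalue of certain problem-specific matrices, and found instances with large and with small gain. Other finite-sample results optimize the input for parameter estimation \citep{WJ,IP} or for a smooth decision problem \citep{WSJ}.\footnote{Appendix~\ref{app:related} discusses earlier work in more detail.} Each of these analyses fixes a type of class and of objective, and its bounds contain $\log|\SSet|$ or constants and burn-in times that depend on the system. They leave open whether, for some other class or task, an adaptive experiment could beat white noise by an arbitrary amount. We address the following questions.
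\begin{itemize}
\item[Q1)] What is the largest possible gain of active learning, over all hypothesis classes, tasks and feedback policies?
\item[Q2)] How does the answer depend on stability?
\item[Q3)] How much does the ability to restart the system add?
\item[Q4)] Which property of a given system determines the gain available near it?
\end{itemize}
Instead of comparing bounds for one task at a time, we compare the experiments themselves, in the sense of \citet{Blackwell}. Our contributions are the following.
\begin{enumerate}
\item If the spectral radius is at most one, a white-noise trajectory of length $(1+o(1))n_uT^2$ simulates every adaptive experiment of length $T$ (Theorem~\ref{th:main}). The bound depends on the system only through its dimensions. Thus every active learning algorithm, existing or not, can be run on passive data at quadratic cost. Two stable hypotheses can already force a cost of $n_uT^2/3$ (Theorem~\ref{th:quadratic}).
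\item For every spectral radius $\rho>1$ there is a task that feedback solves with $T$ samples and for which every open-loop input needs order $\rho^{2T}$ samples (Theorem~\ref{th:explosive}).
\item If the spectral radius is at most one, a single trajectory can be converted into restarted trajectories at an additive cost (Theorem~\ref{th:restart}). If restarts are provided, a quadratic bound holds at every spectral radius and under partial observation (Theorem~\ref{th:episodic}).
\item Near a stable system, the optimal ratio of passive to active samples lies between $\beta$ and $(1+\sqrt\beta)^2$, where $\beta$ is an explicit normalized peak gain (Theorem~\ref{th:local}).
\end{enumerate}

\noindent\emph{Notation:} $\norm{\cdot}$ is the Euclidean or operator norm, $\rho(A)$ is the spectral radius, $\preceq$ is the positive semidefinite order, and $\Phi$ is the standard normal distribution function. A standard Gaussian matrix has i.i.d.\ $\N(0,1)$ entries. The letter $C$ denotes universal constants whose value may change between occurrences.

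\section{Preliminaries}
The data come from the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,
\end{equation}
with $x(t)\in\R^{n_x}$, $u(t)\in\R^{n_u}$ and i.i.d.\ noise $w(t)\sim\N(0,\Sigma_w)$. All of $\theta=(A,B,\Sigma_w)$ is unknown. We allow singular $\Sigma_w$, so ARX models are included, and we do not assume controllability. We call $\theta$ \emph{stable} if $\rho(A)<1$ and \emph{non-explosive} if $\rho(A)\le1$. Put $d=n_x+n_u$, $\Theta=[A\ B]$ and $z(t)=(x(t),u(t))\in\R^d$.

A \emph{policy} $\pi$ of length $T$ chooses each of $u(0),\dots,u(T-1)$ as a measurable function of the states observed so far and of a private random seed. It may be nonlinear and may use any prior knowledge. Its \emph{transcript} consists of the seed, the inputs and $x(0),\dots,x(T)$, and has law $\Prob^\pi_\theta$. We write $U$ for the stacked inputs and call $\pi$ \emph{admissible} if $\norm{U}^2\le\gamma_u^2T$ on every history. Budgets that hold only in expectation are treated in Remark~\ref{rem:expected}.

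\emph{White noise} is the i.i.d.\ input $u(t)\sim\N(0,\sigma_u^2I)$ with $\sigma_u^2=\gamma_u^2/n_u$, which has the same power. Under white noise, $z(t)$ is centered Gaussian with covariance
\begin{equation}\label{eq:Gamma}
\Gamma_t=\begin{bmatrix}P_t&0\\0&\sigma_u^2I\end{bmatrix},\qquad
P_t=\sum_{j=0}^{t-1}A^j(\sigma_u^2BB^\top+\Sigma_w)(A^j)^\top .
\end{equation}
These matrices are nondecreasing in $t$. The Gram matrix of an experiment is $V_T=\sum_{t=0}^{T-1}z(t)z(t)^\top$.

A \emph{task} consists of a class $\SSet$ of systems, of any cardinality, and a measurable set of wrong answers for each $\theta\in\SSet$. Examples are identifying $\theta$, estimating a function of it to a given accuracy, and returning a near-optimal controller. The following notion lets us treat all tasks at once.

\begin{definition}[Faithful simulators]\label{def:sim}
A simulator is a randomized algorithm that receives white-noise data from $\theta$ and then stands in for the system: given $u(t)$, it returns a state $x(t+1)$ or aborts. It has no other access to $\theta$. Let $\widetilde\Prob^\pi_\theta$ be the law of the transcript when it interacts with $\pi$, with an abort counted as an additional outcome. The simulator is $(\eta,\varepsilon)$-faithful for $(\theta,\pi)$ if
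\[
\widetilde\Prob^\pi_\theta[\E]\le e^{\eta}\big(\Prob^\pi_\theta[\E]+\varepsilon\big)\qquad\text{for every event }\E .
\]
\end{definition}
Since $1-e^{-\eta}\le\eta$, the two laws are then within $\eta+\varepsilon$ in total variation. The multiplicative form also preserves small error probabilities. If an algorithm based on $\pi$ fails with probability $\delta$ on $\theta$, running it on the simulator gives a passive algorithm that fails with probability at most $e^\eta(\delta+\varepsilon)$.

\section{How much can active learning gain?}
We first construct problems on which white noise needs many more samples than a designed input. We then show that for non-explosive systems no problem is substantially worse than the first of these.

\subsection{Sample complexity lower bounds}
\begin{theorem}[A quadratic gain]\label{th:quadratic}
For every $\delta\in(0,\frac12)$ there is $T_0$ such that, for all $T\ge T_0$ and all $n_u$, there are two stable systems with $n_x=2$ and $\Sigma_w=I$ with the following properties. A constant admissible input of length $T$ identifies the true system with error probability at most $\delta$. Every test based on $L\le n_uT^2/3$ white-noise samples has error probability greater than $\delta$ on one of the two systems.
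\end{theorem}
The designed input gains a factor $n_u$ by using only the relevant actuator. It gains a factor of order $T$ by driving a mode with pole $1-2/T$ coherently. For explosive systems there is a second and much stronger mechanism.

\begin{theorem}[An exponential gain]\label{th:explosive}
For every $\rho>1$ there are $c>0$ and $T_0$ such that, for all $T\ge T_0$, there is a task on systems with $n_x=3$, $n_u=1$, $\Sigma_w=I$ and $\rho(A)=\rho$ with the following properties. An admissible policy of length $T$ solves it with error probability at most $1/4$. Every method that does so from one trajectory of length $L$, with an input that is independent of the process noise and satisfies $\Expect\norm{U}^2\le\gamma_u^2L$, needs $L\ge c\rho^{2T}$.
\end{theorem}
With a repeated explosive eigenvalue, the state escapes along a single direction, and only the dynamics along that direction are measured with exponential precision. In open loop the noise has a say in this direction, whereas feedback can prescribe it. Both theorems are proved in Appendix~\ref{app:lower}.

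\subsection{Sample complexity upper bounds}
\subsubsection{A bound for all non-explosive systems}
Throughout, $L$ is the length of the white-noise trajectory, and
\begin{equation}\label{eq:kappa}
\alpha\in(0,1],\quad \varepsilon\in(0,\tfrac12],\quad 0<\eta\le\log\frac1\varepsilon,\quad
\ell=\log\frac{2L}{\varepsilon},\quad
\kappa=\frac{(n_x^7+n_u)\,\ell^3}{\alpha^2\eta^2}.
\end{equation}
Our main result is the following.

\begin{theorem}[White noise simulates every experiment]\label{th:main}
If
\begin{equation}\label{eq:main}
L\ge(1+\alpha)\,n_uT^2+C\,(T+n_x)\,\kappa ,
\end{equation}
then there is a simulator that uses one white-noise trajectory of length $L$ and is $(\eta,\varepsilon)$-faithful for every non-explosive $\theta$ and every admissible policy of length $T$. It uses a number of arithmetic operations and Gaussian samples that is polynomial in $L$ and $d$.
\end{theorem}
For fixed dimensions and accuracy, the second term of \eqref{eq:main} is $O(T\log^3T)$. No norm, mixing time or condition number appears. By Theorem~\ref{th:quadratic} the leading term cannot be reduced by more than a factor of three. By Theorem~\ref{th:explosive} the condition $\rho(A)\le1$ cannot be replaced by $\rho(A)\le\rho$ for any $\rho>1$, even if $T^2$ is replaced by a larger polynomial.

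\begin{corollary}[Every task]\label{co:task}
Suppose that an algorithm with an admissible policy of length $T$ solves a task on a class of non-explosive systems with error probability at most $\delta\le\frac12$. Then $L$ white-noise samples suffice to solve it
\begin{enumerate}
\item with error probability at most $2\delta$, if
\[L\ge(1+\alpha)n_uT^2+C\alpha^{-2}(T+n_x)(n_x^7+n_u)\log^3(2L/\delta);\]
\item with error probability at most $2\delta^{1-\alpha}$, if $\delta\le1/(2L)$ and
\[L\ge(1+\alpha)n_uT^2+C\alpha^{-4}(T+n_x)(n_x^7+n_u)\log(1/\delta).\]
\end{enumerate}
\end{corollary}
This is Theorem~\ref{th:main} with $(\eta,\varepsilon)=(\log\frac32,\frac\delta3)$ and with $(\eta,\varepsilon)=(\alpha\log\frac1\delta,\delta)$. In particular, a family of tasks on non-explosive systems that can be solved actively with polynomially many samples can also be solved passively with polynomially many samples. Read in the other direction, the corollary converts any lower bound for white noise into a lower bound for all admissible policies.

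\subsubsection{The gain near a given system}
The systems of Theorem~\ref{th:quadratic} change with $T$. For a fixed stable system the cost of simulation is linear in $T$, and we can locate the coefficient. Define the \emph{local gain} $g(\theta)$ as the infimum of all $g>0$ for which there are a neighborhood of $\theta$ and simulators using $\lceil gT\rceil$ white-noise samples whose total variation error tends to zero as $T\to\infty$, uniformly over the neighborhood and over admissible policies. With $\Gamma_\infty=\lim_t\Gamma_t$, let
\[
\beta(\theta)=\gamma_u^2\max_{\omega\in[0,\pi]}\ \max_{v\in\R^d\setminus\{0\}}\frac{\norm{v^\top F(\omega)}^2}{v^\top\Gamma_\infty v},
\qquad
F(\omega)=\begin{bmatrix}(e^{i\omega}I-A)^{-1}B\\ I\end{bmatrix}.
\]
\begin{theorem}\label{th:local}
If $\theta$ is stable and $\Sigma_w\succ0$, then
$n_u\le\beta(\theta)\le g(\theta)\le\big(1+\sqrt{\beta(\theta)}\big)^2$.
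\end{theorem}
\begin{example}
For a scalar system the Cauchy--Schwarz inequality, with equality at $\omega=0$ or $\omega=\pi$, gives
\[
\beta(\theta)=1+\frac{\gamma_u^2B^2}{\gamma_u^2B^2+\Sigma_w}\cdot\frac{1+|A|}{1-|A|}.
\]
A large gain therefore requires a pole near the unit circle. Without one, no choice of class or objective near $\theta$ makes experiment design pay off by a large factor.
\end{example}

\subsubsection{Restarts and partial observations}
The exponential gain of Theorem~\ref{th:explosive} disappears if the passive learner may restart the system a few times. Restarts also let us treat the model
\begin{equation}\label{eq:po}
x(t+1)=A_tx(t)+B_tu(t)+w(t),\qquad y(t)=C_tx(t)+D_tu(t)+v(t),
\end{equation}
where $x(0)$, $w$ and $v$ are jointly Gaussian and centered, with arbitrary unknown covariance. Here only $y(t)\in\R^{n_y}$ is observed, $u(t)$ may depend on $y(0),\dots,y(t-1)$, and the simulator returns outputs instead of states.

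\begin{theorem}\label{th:episodic}
In each of the following cases there is a simulator that uses $K$ independent white-noise trajectories and is $(0,\varepsilon)$-faithful for all admissible policies of length $T$.
\begin{enumerate}
\item For all systems \eqref{eq:sys}, of any spectral radius, with $K=\lceil C\alpha^{-2}(d+\log(T/\varepsilon))\rceil$ and total length at most $(1+\alpha)n_uT^2+CTK$.
\item For all systems \eqref{eq:po}, of any order, with $K=\lceil8(n_u+n_y)T+16\log(2/\varepsilon)\rceil$ trajectories of length $T$.
\end{enumerate}
\end{theorem}
The theorems of this subsection are derived in Appendix~\ref{app:upper} from the results of the next section.

\section{Sequential simulation algorithm}\label{sec:algo}
The simulator never estimates $\theta$. It forms linear combinations of the recorded data, which satisfy the system equations by superposition. The coefficients are chosen so that the combined noise again has the law of the process noise.

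A \emph{table} is a pair $(Z,Y)\in\R^{d\times k}\times\R^{n_x\times k}$. It is \emph{fresh} given a $\sigma$-field $\F$ if $Z$ is $\F$-measurable and the columns of $Y-\Theta Z$ are i.i.d.\ $\N(0,\Sigma_w)$ and independent of $\F$. Algorithm~\ref{alg:query} uses a table to produce a transition from a requested state and input $z$. The vector $q$ in its second line exists: if $zz^\top\preceq ZZ^\top$, the equation $Zq=z$ has a least-norm solution of norm at most one, and we can add an element of $\ker Z\ne\{0\}$. All choices are made by fixed measurable rules.

\begin{algorithm}[ht]
\caption{Query subroutine}\label{alg:query}
\begin{algorithmic}[1]
\Require table $(Z,Y)$ with more than $d$ columns, query $z\in\R^d$
\State Abort unless $zz^\top\preceq ZZ^\top$
\State Choose a unit vector $q$ with $Zq=z$ and complete it to an orthogonal matrix $[q\ O]$
\State Return $Yq$ and replace the table by $(ZO,YO)$
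\end{algorithmic}
\end{algorithm}

The next lemma is a sequential form of the comparison of linear normal experiments by \citet{HT}. A scalar version was used by \citet{CLX}.

\begin{lemma}[Exact queries]\label{le:query}
Let $(Z,Y)$ be fresh given $\F$, with at least $r+d$ columns. Consider a strategy that makes $r$ queries, each determined by $\F$ and the earlier answers. There are i.i.d.\ $w_1,\dots,w_r\sim\N(0,\Sigma_w)$, independent of $\F$ and determined by $\F$ and $Y$, with the following property. Let $z_1,\dots,z_r$ be the queries that the strategy makes when given the ideal answers $\Theta z_i+w_i$. If $\sum_iz_iz_i^\top\preceq ZZ^\top$, then Algorithm~\ref{alg:query} returns exactly the ideal answers.
\end{lemma}

The transitions of a trajectory do not form a fresh table, because each noise vector enters all later states. When $\rho(A)=1$ this influence never decays, so discarding samples does not remove it. Algorithm~\ref{alg:sim} builds a fresh table in two stages and then answers the policy from it.

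\begin{algorithm}[ht]
\caption{Simulation from one white-noise trajectory}\label{alg:sim}
\begin{algorithmic}[1]
\Require trajectory of length at least $(K+J)H$, burn-in $\tau<H$, slack $a\in(0,\frac12]$
\State Cut out $K+J$ consecutive blocks of length $H$. Let column $j$ of $D$ contain the $H+1$ states and $H$ inputs of block $j$, and let column $j$ of $\Xi$ be its initial state $x((j-1)H)$
\State Draw $Q\in\R^{(K+J)\times K}$ uniformly subject to $Q^\top Q=I$ and $\Xi Q=0$. Read the columns of $DQ$ as $K$ trajectories that start at zero
\State Let $Z_t$ and $X_t$ have the vectors $z(t)$ and $x(t)$ of these $K$ trajectories as columns. Let $Z_*$ be $(1-a)$ times the first $K-d$ columns of $Z_\tau$
\State For $t=\tau,\dots,H-1$, query the columns of $Z_*$ on the table $(Z_t,X_{t+1})$ and collect the answers in $Y_t$
\State Form the table $([Z_*\ \cdots\ Z_*],[Y_\tau\ \cdots\ Y_{H-1}])$ and set the simulated state to $x(0)=0$
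\State On receiving $u(t)$, query $(x(t),u(t))$ on this table and return the answer as $x(t+1)$
\end{algorithmic}
\end{algorithm}

Lines 1 and 2 cancel the initial states of the blocks. The matrix $Q$ depends on the very noise that it combines, so the result is not Gaussian. Our main technical result shows that $J$ spare blocks make up for this. The number $J$ depends on $K$ and $H$ only through $\ell$.

\begin{theorem}[Restarts from one trajectory]\label{th:restart}
Let $\theta$ be non-explosive, $H\ge n_x$, $(K+J)H\le L$ and $J\ge Cn_x^7\ell^3/\eta^2$. Let the columns of $D^\circ$ be $K$ independent white-noise trajectories of $\theta$ of length $H$, started at zero. Then for every measurable set $\E$,
\[
\Prob[DQ\in\E]\le e^\eta\,\Prob[D^\circ\in\E]+\varepsilon .
\]
\end{theorem}
The proof shows that the dependence between $Q$ and the noise acts only through one $n_x\times n_x$ matrix, the in-sample error of least squares on the subsampled states. For non-explosive systems this matrix has norm $O(n_x^2\ell)$, however badly conditioned $A$ is. The random choice of $Q$ hides a perturbation of that size.

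Lines 3 to 5 remove the dependence within each trajectory, by converting every time slice to the same design $Z_*$.

\begin{prop}\label{prop:table}
Let $R=H-\tau\ge1$ and $K\ge4a^{-2}\big(\sqrt d+\sqrt{2\log((R+2)/\varepsilon)}\big)^2$, and suppose that $(1-a)^4KR\ge\Lambda\ge T+d$. When applied to $K$ independent white-noise trajectories of length $H$, lines 3 to 6 are $\big(0,\varepsilon+\Prob^\pi_\theta[V_T\npreceq\Lambda\Gamma_\tau]\big)$-faithful for every $\theta$ and every policy $\pi$ of length $T$.
\end{prop}

Together the two stages show that domination of Gram matrices implies domination for all statistical purposes.

\begin{theorem}\label{th:general}
Let $\tau\ge n_x$, $\Lambda\ge T+d$ and $L\ge(1+\alpha)\Lambda+C\tau\kappa$. With parameters that do not depend on $\theta$ or $\pi$, Algorithm~\ref{alg:sim} is $\big(\eta,\varepsilon+\Prob^\pi_\theta[V_T\npreceq\Lambda\Gamma_\tau]\big)$-faithful for every non-explosive $\theta$ and every policy $\pi$ of length $T$.
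\end{theorem}
It remains to bound the Gram matrix that a policy can produce.
\begin{lemma}\label{le:gram}
For every $\theta$, every policy of length $T$, every $\tau\ge T$ and every $s>0$, with probability at least $1-e^{-s^2/2}$,
\[
V_T\preceq T\big(\norm{U}/\sigma_u+\sqrt{n_x}+s\big)^2\,\Gamma_\tau .
\]
\end{lemma}
An admissible policy has $\norm{U}^2/\sigma_u^2\le n_uT$, which gives the leading term $n_uT^2$. The results of this section are proved in Appendices~\ref{app:restart} and~\ref{app:algo}.

\begin{remark}\label{rem:expected}
Suppose only that $\Expect\norm{U}^2\le\gamma_u^2T$, as in \citet{CJI}. For $p\in(0,1)$, Markov's inequality gives $\norm{U}^2\le\gamma_u^2T/p$ with probability at least $1-p$. Theorem~\ref{th:general} and Lemma~\ref{le:gram} apply to arbitrary policies, so the proof of Theorem~\ref{th:main} gives $(\eta,\varepsilon+p)$-faithfulness with $n_uT^2/p$ in place of $n_uT^2$.
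\end{remark}

\section{Conclusion}
For non-explosive linear systems with Gaussian noise, anything that an adaptive experiment learns in $T$ steps can be learned from about $n_uT^2$ steps of white noise, and some problems require a third of that. Beyond spectral radius one the gain of feedback can be exponential, unless the passive learner is given restarts. Several questions remain. The optimal leading constant lies between $1/3$ and $1$, and we have not optimized the power of $n_x$ in the lower-order term. Our result for partial observations needs restarts. Finally, the proofs use the rotation invariance of Gaussian noise, and we do not know for which other noise laws a simulation theorem holds.

\appendix

\section{Related Works}\label{app:related}
\textbf{Experiment design.}
\citet{WJ} and \citet{WSJ} give instance-optimal input designs for stable systems, for parameter estimation and smooth decision problems respectively, and show that these can improve on noise excitation. \citet{IP} optimize over conditionally centered inputs. The closest work is \citet{CJI}. Since the largest eigenvalue of an $n_uT\times n_uT$ positive semidefinite matrix is at most $n_uT$ times its mean eigenvalue, their bounds already suggest a quadratic relation for identification from a finite class, up to $\log|\SSet|$ and problem-dependent factors. Lemma~\ref{le:gram} is a version of this elementary inequality. It does not by itself limit the gain for general tasks: the lemma holds for explosive systems, where the gain can be exponential. For static sparse regression, limits on adaptivity were proved by \citet{ACD}.

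\textbf{Learning from one or many trajectories.}
Least squares has been analyzed with restarts \citep{Dean}, on one trajectory \citep{Simchowitz,SR}, and in the regimes in between \citep{Tu}. Theorem~\ref{th:restart} relates the two data models directly, without reference to an estimator. Our Lemma~\ref{le:insample} follows the small-ball and self-normalization arguments of \citet{Simchowitz} and \citet{SR}. The asymptotic collinearity behind Theorem~\ref{th:explosive} is the known cause of the inconsistency of least squares under repeated explosive roots \citep{PM,SR}.

\textbf{Comparison of experiments and data-driven simulation.}
\citet{HT} characterized when one fixed-design normal regression can be simulated from another. \citet{Greenshtein} studies comparisons of sequential experiments, and \citet{CLX} simulate adaptive sampling in a static scalar Gaussian model by orthogonal rotations. The idea of Lemma~\ref{le:query} belongs to this line of work. Corners of random orthogonal matrices, which we use in Lemma~\ref{le:haar}, are a classical tool for finite de Finetti theorems \citep{DEL}. Generating trajectories as linear combinations of recorded ones goes back to \citet{Willems}. \citet{Cui} use this to sample closed-loop trajectories of systems without process noise, and the stochastic version of \citet{Pan} uses disturbance data. In our setting the disturbances are not observed and their covariance is unknown.

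\section{Proofs for sample complexity lower bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{th:quadratic}}
Let $\lambda=1-2/T$ and $b=\sqrt{10}/\sigma_u$. The two systems are
\[
x_1(t+1)=\lambda x_1(t)+bu_1(t)+w_1(t),\qquad x_2(t+1)=c\,x_1(t)+w_2(t),\qquad c\in\{0,h\}.
\]
For an open-loop input, the law of the paths of $u$ and $x_1$ does not depend on $c$. Given these paths, the two hypotheses are Gaussian laws for $x_2$ with identity covariance. Their means have squared distance $y=h^2\sum_tx_1(t)^2$, where the sum runs over the observed transitions. The likelihood ratio test minimizes the average of the two error probabilities, and both of its error probabilities equal $\Expect\varphi(y)$, where $\varphi(y)=\Phi(-\sqrt y/2)$. The function $\varphi$ is strictly decreasing and convex. Put
\[
y_\delta=\varphi^{-1}(\delta),\qquad s_T=\tfrac14b^2\gamma_u^2T^3=\tfrac52n_uT^3,\qquad h^2=\frac{y_\delta}{0.375\,s_T}.
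\]

Under the input $u(t)=\gamma_ue_1$ we have $\Expect x_1(t)=\frac12b\gamma_uT(1-\lambda^t)$. Hence
\[
\frac1{s_T}\sum_{t<T}(\Expect x_1(t))^2\longrightarrow\int_0^1(1-e^{-2r})^2\,dr=e^{-2}+\frac{1-e^{-4}}4>0.38 .
\]
The variances of these $T$ states sum to at most $T^2=o(s_T)$. Thus $y\ge\frac{0.38}{0.375}y_\delta$ with probability tending to one, uniformly in $n_u$, and the error probability is below $\delta$ for large $T$.

Under white noise, $\Expect x_1(t)^2\le11/(1-\lambda^2)=11T/(4(1-1/T))$. If $L\le n_uT^2/3$ and $T$ is large, then
\[
\frac1{s_T}\sum_{t<L}\Expect x_1(t)^2\le\frac{11}{30(1-1/T)}\le0.37 .
\]
By Jensen's inequality, $\Expect\varphi(y)\ge\varphi(\frac{0.37}{0.375}y_\delta)>\delta$. \qed

\medskip
The gap between the two error probabilities does not vanish as $T\to\infty$. Hence simulators whose error tends to zero uniformly over these systems need more than $n_uT^2/3$ samples.

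\subsection{Proof of Theorem~\ref{th:explosive}}
Let $b=2\rho/\gamma_u$ and $h=10\rho^{2-T}$, and consider
\begin{align*}
x_1(t+1)&=\rho x_1(t)+w_1(t),\\
x_2(t+1)&=\rho x_2(t)+bu(t)+w_2(t),\\
x_3(t+1)&=c_1x_1(t)+c_2x_2(t)+w_3(t),
\end{align*}
with $c_1\in\{0,h\}$ and $c_2\in[-1,1]$. The task is to determine $c_1$.

\textbf{Feedback.} Apply $u(t)=-\gamma_ux_2(t)/2$, and switch to zero input if this would exceed the budget. Without the switch, $x_2(t)=w_2(t-1)$ and the energy is $\gamma_u^2/4$ times a $\chi^2_{T-1}$ variable. So the switch occurs with probability $o(1)$. Without it,
\[
\frac{x_3(T)}{x_1(T-1)}-c_1=\frac{c_2w_2(T-2)+w_3(T-1)}{x_1(T-1)} .
\]
The right side is a ratio of independent centered Gaussians, hence Cauchy, with scale at most $\sqrt2\rho^{2-T}$. Thresholding $x_3(T)/x_1(T-1)$ at $h/2$ therefore fails with probability at most $\frac2\pi\arctan(\sqrt2/5)+o(1)$, which is below $1/4$ for large $T$.

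\textbf{Open loop.} Let $y(t)=(x_1(t),x_2(t))$ and $\nu(t)=(w_1(t),bu(t)+w_2(t))$. Solving the recursion backwards gives
\[
y(t)=\rho^{t-L}y(L)-r(t),\qquad r(t)=\sum_{s=t}^{L-1}\rho^{t-1-s}\nu(s).
\]
By Young's convolution inequality, $\Expect\sum_{t<L}\norm{r(t)}^2\le C_\rho L$ with $C_\rho=(2+4\rho^2)/(\rho-1)^2$. Put $m=x_1(L)/x_2(L)$ and $q=(1,-m)$. Then $q^\top y(L)=0$, so $q^\top y(t)=-q^\top r(t)$. Given the input, $x_2(L)$ is a shifted independent copy of the centered Gaussian $x_1(L)$. A shift only lowers the Gaussian probability of a centered interval, so $\Prob[|m|>3]\le\frac2\pi\arctan\frac13<0.21$.

Draw $c_2$ uniformly from $[-1,1]$ under both hypotheses. Condition on the paths of $u$ and $y$, whose law does not depend on $(c_1,c_2)$. Then $x_3(1),\dots,x_3(L)$ are independent Gaussians with unit variance and means $(c_1,c_2)\,y(t)$. We pass from one hypothesis to the other in two steps.
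\begin{enumerate}
\item Replace $(0,c_2)$ by $(0,c_2)+hq=(h,c_2-hm)$. The mean vector moves by at most $h\norm q(\sum_t\norm{r(t)}^2)^{1/2}$, and the law moves by at most half of that in total variation.
\item Replace $c_2-hm$ by a uniform variable on $[-1,1]$. This costs at most $h|m|/2$.
\end{enumerate}
On $\{|m|\le3\}$ we have $\norm q^2\le10$. After averaging, the total variation distance between the two hypotheses is at most
\[
0.21+\tfrac32h+\tfrac12h\sqrt{10\,C_\rho L}.
\]
A method with error probability at most $1/4$ on every system requires this distance to be at least $1/2$. For large $T$ we have $h\le0.1$, and then $L\ge0.007/(C_\rho h^2)=c\rho^{2T}$. \qed

\section{Proof of the restart theorem}\label{app:restart}
In this appendix $n=n_x$. Facts (F1) to (F4) are stated in Appendix~\ref{app:aux}. Recall that $\ell\ge1$ and $\eta\le\ell$, so the hypothesis on $J$ gives $J\ge Cn^7\ell$.

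\subsection{Proof of Theorem~\ref{th:restart}}
\textbf{Normalization.} By the Cayley--Hamilton theorem, the range of $P_n$ is $A$-invariant. It contains the ranges of $B$ and $\Sigma_w$, and therefore all states. An injective linear change of state coordinates leaves $\ker\Xi$ unchanged and commutes with multiplication by $Q$. We may thus restrict the system to this range, which can only decrease $n$ and $\rho(A)$, and choose coordinates in which $P_H=I$. If the range is $\{0\}$, then $Q$ is independent of the data and $DQ$ has exactly the law of $D^\circ$. So assume $n\ge1$.

\textbf{Reduction to the subsampled system.} Let $K'=K+J$ and $\xi_j=x(jH)$, so that $\Xi=[\xi_0\ \cdots\ \xi_{K'-1}]$. The inputs and noise vectors of block $j$ are linear images of column $j$ of a standard Gaussian matrix $\Omega$. By time invariance there are deterministic matrices $F_0,F_1,F_2$ with
\[
D=F_0\Xi+F_1\Omega,\qquad \xi_j=A^H\xi_{j-1}+\nu_j,\qquad N\coloneqq[\nu_1\ \cdots\ \nu_{K'}]=F_2\Omega .
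\]
Here $F_1$ maps a standard Gaussian vector to a white-noise trajectory started at zero, and $F_2F_2^\top=P_H=I$. Thus $N$ is standard Gaussian and independent of $\Omega^\perp=(I-F_2^\top F_2)\Omega$. Since $\Xi Q=0$,
\[
DQ=F_1\big(F_2^\top NQ+\Omega^\perp Q\big).
\]
The matrix $\Xi$ is a function of $N$, so $(N,Q)$ is independent of $\Omega^\perp$. As $Q$ has orthonormal columns, $\Omega^\perp Q$ is independent of $(N,Q)$ and has the law of $K$ columns of $\Omega^\perp$. If $NQ$ were standard Gaussian, $DQ$ would therefore have the law of $D^\circ$. An inequality of the claimed form is preserved by Markov kernels, since it extends from events to $[0,1]$-valued functions by integration over level sets. It suffices to prove
\begin{equation}\label{eq:goal}
\Prob[NQ\in\E]\le e^\eta\,\Prob[N^\circ\in\E]+\varepsilon
\end{equation}
for a standard Gaussian $N^\circ\in\R^{n\times K}$ and all measurable $\E$.

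\textbf{Two mixtures.} Put $k=K'-n$. Let $O$ be the upper left $n\times K$ corner of a uniformly random $k\times k$ orthogonal matrix. For $G\succeq0$ let $\mu_G$ be the law of $G^{1/2}O$. If $N'\in\R^{n\times k}$ is fixed and $Q'\in\R^{k\times K}$ is uniform with orthonormal columns, then polar decomposition and invariance give $N'Q'\sim\mu_{N'N'^\top}$. We use this twice.

The vectors $\xi_1,\dots,\xi_n$ have a joint density, so $\ker\Xi$ has dimension $k$ almost surely. Let $\Pi$ be the orthogonal projector onto the row space of $\Xi$. Expressing $Q$ in an orthonormal basis of $\ker\Xi$, we see that the conditional law of $NQ$ given $N$ is $\mu_G$, where
\[
G=NN^\top-N\Pi N^\top .
\]
Next, split $N=[N_1\ N_2]$ after the first $k$ columns and let $G_1=N_1N_1^\top$. For independent $Q'$ the matrix $N_1Q'$ is standard Gaussian. Therefore
\begin{equation}\label{eq:mix}
\Prob[NQ\in\E]=\Expect\,\mu_G(\E),\qquad \Prob[N^\circ\in\E]=\Expect\,\mu_{G_1}(\E).
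\end{equation}

\textbf{Comparison.} We have $G-G_1=N_2N_2^\top-N\Pi N^\top$. By Lemma~\ref{le:insample}, $\norm{N\Pi N^\top}\le Cn^2\ell$ outside an event of probability $3\varepsilon/10$. By (F1) and $k\ge J-n\ge Cn^7\ell$, each of $\norm{N_2}^2\le C(n+\ell)$ and $G_1\succeq\frac k2I$ fails with probability at most $\varepsilon/10$. So with probability at least $1-\varepsilon/2$,
\[
\norm{G-G_1}\le M\coloneqq Cn^2\ell\qquad\text{and}\qquad G\succeq\tfrac k4I .
\]
On this event we apply Lemma~\ref{le:haar} with $j=k-K=J-n\ge J/2$ and $s^2=2\log(8/\varepsilon)\le C\ell$. Its hypothesis on $j$ holds because $J\ge Cn^7\ell$. We obtain $\mu_G(\E)\le e^{\eta_0}\mu_{G_1}(\E)+\varepsilon/2$ with
\[
\eta_0\le C\left(\frac{n^{7/2}\ell^{3/2}}{\sqrt J}+\frac{n^5\ell^2}{J}\right).
\]
If the constant in the hypothesis on $J$ is large enough, then $\eta_0\le\eta$; for the second term we use $\eta\le\ell$. Taking expectations and using \eqref{eq:mix} proves \eqref{eq:goal}. \qed

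\subsection{Intermediate results used in the proof of Theorem~\ref{th:restart}}
The first lemma is the only place where $\rho(A)\le1$ is used.

\begin{lemma}\label{le:growth}
If $\rho(A)\le1$, then $P_L\preceq L(2L)^{2n-2}P_n$ for every $L\ge1$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity. In Newton's form, the remainder of $X^t$ modulo the characteristic polynomial is
\[
\sum_{j=0}^{n-1}h_{t-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i=1}^{j}(X-\lambda_i),
\]
where $h_{t-j}$ is the sum of all $\binom tj$ monomials of degree $t-j$, and is zero if $t<j$. Hence $A^t=\sum_{j<n}c_jA^j$ with
\[
\sum_{j<n}|c_j|\le\sum_{j<n}\binom tj2^j\le(1+2t)^{n-1}.
\]
Let $\Sigma=\sigma_u^2BB^\top+\Sigma_w$ and $v\in\R^n$. For $j<n$ we have $\norm{\Sigma^{1/2}(A^j)^\top v}^2\le v^\top P_nv$. The triangle inequality then gives $\norm{\Sigma^{1/2}(A^t)^\top v}^2\le(2L)^{2n-2}v^\top P_nv$ for $t<L$. Summing over $t$ proves the claim.
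\end{proof}

\begin{lemma}\label{le:insample}
In the normalized setting of the preceding proof of Theorem~\ref{th:restart}, $\norm{N\Pi N^\top}\le Cn^2\ell$ with probability at least $1-3\varepsilon/10$.
\end{lemma}
\begin{proof}
Let $p=\varepsilon/10$, $V=\Xi\Xi^\top$ and $b=(2L)^{2n}/p$, so that $\log b\le Cn\ell$. We use three events, each of which fails with probability at most $p$.

First, $P_n\preceq P_H=I$ and $K'n\le L$. Lemma~\ref{le:growth} gives $\Expect\tr V\le K'nL(2L)^{2n-2}\le(2L)^{2n}$. By Markov's inequality, $V\preceq bI$ with probability at least $1-p$.

Second, fix a unit vector $v$. For $j\ge1$, the variable $v^\top\xi_j$ is conditionally Gaussian with variance one given $\nu_1,\dots,\nu_{j-1}$. The conditional mean of $\exp(-(v^\top\xi_j)^2/2)$ is therefore at most $2^{-1/2}$. It follows that
\[
\Prob\big[\norm{\Xi^\top v}\le2\big]\le e^2\,2^{-(K'-1)/2}.
\]
By (F4) the sphere has a $b^{-1/2}$-net with at most $(3\sqrt b)^n$ points. Since $K'\ge Cn^2\ell$, with probability at least $1-p$ every net point satisfies $\norm{\Xi^\top v}>2$. Together with $\norm\Xi\le\sqrt b$, this implies $V\succeq I$.

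Third, apply (F2) to the predictable vectors $\xi_{j-1}$ and the noise $e^\top\nu_j$, for each $e$ in a $\frac12$-net with at most $5^n$ points. By (F4), with probability at least $1-p$,
\[
\norm{(I+V)^{-1/2}\Xi N^\top}^2\le4\big(\log\det(I+V)+2\log(5^n/p)\big).
\]

On all three events, $V^{-1}\preceq2(I+V)^{-1}$ and $\log\det(I+V)\le n\log(1+b)\le Cn^2\ell$. Since $N\Pi N^\top=N\Xi^\top V^{-1}\Xi N^\top$, the lemma follows.
\end{proof}

\begin{lemma}\label{le:haar}
Let $k=K+j$ and let $\mu_G$ be defined as above. Let $G,G'$ be symmetric with $G\succeq\frac k4I$ and $\norm{G'-G}\le M$. If $s\ge1$ and $j\ge C(M+n+s^2)$, then for all measurable $\E$,
\[
\mu_G(\E)\le e^{\eta_0}\mu_{G'}(\E)+4e^{-s^2/2},\qquad
\eta_0=CnM\left(\frac{\sqrt n+s}{\sqrt j}+\frac Mj\right).
\]
\end{lemma}
\begin{proof}
Let $\Delta=G^{-1/2}(G'-G)G^{-1/2}$, so that $\norm\Delta\le4M/k\le\frac12$. The law of $O$ is invariant under left multiplication by orthogonal matrices. Hence multiplication by $G^{-1/2}$ maps $\mu_G$ to $\mu_I$ and $\mu_{G'}$ to $\mu_{I+\Delta}$, and it suffices to compare these two laws. By (F3) and a change of variables, $\mu_{I+\Delta}$ has density
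\[
f_\Delta(Y)=c\,\det(I+\Delta)^{-(k-n-1)/2}\det(I+\Delta-YY^\top)^{(j-n-1)/2}
\]
on $\{YY^\top\prec I+\Delta\}$, where $c$ does not depend on $\Delta$. We bound $f_0/f_\Delta$ at a typical $O\sim\mu_I$.

Write $O=(\Omega\Omega^\top)^{-1/2}\Omega_1$, where now $\Omega=[\Omega_1\ \Omega_2]$ is an $n\times(K+j)$ standard Gaussian matrix. Then
\[
\Psi\coloneqq I-OO^\top=(\Omega\Omega^\top)^{-1/2}\Omega_2\Omega_2^\top(\Omega\Omega^\top)^{-1/2}.
\]
Let $\zeta=(\sqrt n+s)/\sqrt j\le\frac12$. By (F1), with probability at least $1-4e^{-s^2/2}$, the singular values of $\Omega_2/\sqrt j$ and of $\Omega/\sqrt k$ all lie in $[1-\zeta,1+\zeta]$. In that case $\norm{\frac jk\Psi^{-1}-I}\le C\zeta$. As $(n+1)/j\le2\zeta^2$, we get
\begin{equation}\label{eq:cancel}
\norm{\Psi^{-1}}\le Ck/j,\qquad \norm{(k-n-1)I-(j-n-1)\Psi^{-1}}\le Ck\zeta .
\end{equation}
The eigenvalues of $\Psi^{-1}\Delta$ are real and have modulus at most $CM/j\le\frac12$. In particular $\Psi+\Delta\succ0$, so $f_\Delta(O)>0$. Using $r-r^2\le\log(1+r)\le r$ for $|r|\le\frac12$,
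\begin{align*}
2\log\frac{f_0(O)}{f_\Delta(O)}
&=(k-n-1)\log\det(I+\Delta)-(j-n-1)\log\det(I+\Psi^{-1}\Delta)\\
&\le\tr\Big(\big[(k-n-1)I-(j-n-1)\Psi^{-1}\big]\Delta\Big)+jn(CM/j)^2\\
&\le CnM\zeta+CnM^2/j ,
\end{align*}
where the last step uses \eqref{eq:cancel}. Thus $f_0\le e^{\eta_0}f_\Delta$ outside a set of $\mu_I$-measure at most $4e^{-s^2/2}$. Integrating over $\E$ finishes the proof.
\end{proof}

\section{Proofs for the simulation algorithm}\label{app:algo}
\subsection{Proof of Lemma~\ref{le:query}}
Let $W=Y-\Theta Z$. The matrix $[q\ O]$ of the first query is $\F$-measurable; for the analysis, define it as the identity once an abort has occurred. By rotation invariance, the columns of $[Wq\ \ WO]$ are i.i.d.\ $\N(0,\Sigma_w)$ and independent of $\F$. Put $w_1=Wq$. Then $(ZO,YO)$ is fresh given the $\sigma$-field generated by $\F$ and $w_1$. If the query does not abort, the answer is $Yq=\Theta z_1+w_1$, and
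\[
(ZO)(ZO)^\top=Z(I-qq^\top)Z^\top=ZZ^\top-z_1z_1^\top .
\]
We repeat this $r$ times. The table has more than $d$ columns before each query. If there has been no earlier abort, query $i$ aborts exactly when $\sum_{l\le i}z_lz_l^\top\npreceq ZZ^\top$. This cannot happen if the full sum is dominated by $ZZ^\top$. \qed

\subsection{Proof of Proposition~\ref{prop:table}}
\textbf{The ideal table is fresh.} Let $\F_t$ be generated by the seed of the policy and by the inputs up to time $t$ and the noise before time $t$ in the $K$ trajectories. For $t\ge\tau$, the table $(Z_t,X_{t+1})$ is fresh given $\F_t$, and $Z_*$ is $\F_t$-measurable. Lemma~\ref{le:query} with $r=K-d$ gives an $\F_{t+1}$-measurable matrix $W_t$, independent of $\F_t$ and with i.i.d.\ $\N(0,\Sigma_w)$ columns, such that $Y_t=\Theta Z_*+W_t$ whenever $Z_*Z_*^\top\preceq Z_tZ_t^\top$. By successive conditioning, $\bar W=[W_\tau\ \cdots\ W_{H-1}]$ has i.i.d.\ columns and is independent of $\F_\tau$. With $\bar Z=[Z_*\ \cdots\ Z_*]$, the ideal table $(\bar Z,\Theta\bar Z+\bar W)$ is therefore fresh given $\F_\tau$.

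\textbf{It is large and equals the computed table.} Let $s^2=2\log((R+2)/\varepsilon)$, so that $\sqrt d+s\le a\sqrt K/2$. Each $Z_t$ has the law of $\Gamma_t^{1/2}$ times a standard Gaussian matrix. Also $\sqrt{K-d}-\sqrt d-s\ge(1-a)\sqrt K$. By (F1) and a union bound over $R+2$ events, with probability at least $1-\varepsilon$,
\begin{gather*}
Z_tZ_t^\top\succeq(1-\tfrac a2)^2K\,\Gamma_t\succeq(1-\tfrac a2)^2K\,\Gamma_\tau\qquad(\tau\le t<H),\\
(1-a)^4K\,\Gamma_\tau\preceq Z_*Z_*^\top\preceq(1-a)^2(1+\tfrac a2)^2K\,\Gamma_\tau .
\end{gather*}
We have $(1-a)(1+\frac a2)\le1-\frac a2$. So on this event line 4 does not abort, line 5 forms the ideal table, and $\bar Z\bar Z^\top=RZ_*Z_*^\top\succeq\Lambda\Gamma_\tau$. The table has $R(K-d)\ge(1-a)^4KR\ge T+d$ columns.

\textbf{The interaction.} Apply Lemma~\ref{le:query} to the ideal table and the queries of line 6. The ideal answers follow \eqref{eq:sys} with i.i.d.\ noise independent of the seed, so the ideal transcript has law $\Prob^\pi_\theta$. The simulated transcript equals it whenever the event above holds and the ideal transcript satisfies $V_T\preceq\Lambda\Gamma_\tau$. The two transcripts thus differ with probability at most $\varepsilon+\Prob^\pi_\theta[V_T\npreceq\Lambda\Gamma_\tau]$. \qed

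\subsection{Proof of Theorem~\ref{th:general}}
For a large universal constant $C_1$, choose
\[
a=\alpha/10,\qquad K=\lceil C_1\kappa\rceil,\qquad J=\lceil aK\rceil\le2aK,\qquad H=\lfloor L/(K+J)\rfloor .
\]
If the constant in the hypothesis on $L$ is large compared with $C_1$, then $R=H-\tau$ satisfies
\[
KR\ge\frac{L}{1+2a}-K(\tau+1)\ge\frac{1+\alpha}{1+2a}\Lambda\ge\frac{\Lambda}{(1-a)^4}.
\]
The last step uses $(1+\alpha)(1-4a)\ge1+2a$. In particular $R\ge1$ and $H\ge n_x$. The choice of $J$ satisfies the hypothesis of Theorem~\ref{th:restart} with $\varepsilon/2$ in place of $\varepsilon$. Since $R\le L$ and $\kappa\ge d\ell/\alpha^2$, the choice of $K$ satisfies that of Proposition~\ref{prop:table}, also with $\varepsilon/2$. Lines 3 to 6 and the policy form a Markov kernel applied to $DQ$. Combining the two results,
\[
\widetilde\Prob^\pi_\theta[\E]\le e^\eta\Big(\Prob^\pi_\theta[\E]+\Prob^\pi_\theta[V_T\npreceq\Lambda\Gamma_\tau]+\tfrac\varepsilon2\Big)+\tfrac\varepsilon2 ,
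\]
which implies the claim. \qed

\subsection{Proof of Lemma~\ref{le:gram}}
By superposition, $z(t)=M_tU+z^w(t)$ on every sample path. Here $M_t$ is deterministic, and $z^w(t)$ is the response to the process noise alone, whose law does not depend on the policy. By \eqref{eq:Gamma},
\[
\sigma_u^2M_tM_t^\top+\operatorname{Cov}z^w(t)=\Gamma_t\preceq\Gamma_\tau\qquad(t<T).
\]
Using the pseudoinverse of $\Gamma_\tau^{1/2}$, we can therefore write $z^w(t)=\Gamma_\tau^{1/2}\zeta(t)$. The vectors $\zeta(t)$ are jointly Gaussian and centered, and each has covariance $\preceq I$ of rank at most $n_x$. The covariance of the stacked vector $\zeta$ has trace at most $n_xT$. Its norm is at most $T$, because $\operatorname{Var}(\sum_tv_t^\top\zeta(t))\le(\sum_t\norm{v_t})^2\le T\sum_t\norm{v_t}^2$. By (F1), $\norm\zeta\le\sqrt T(\sqrt{n_x}+s)$ with probability at least $1-e^{-s^2/2}$. For every $v\in\R^d$, the Cauchy--Schwarz inequality gives
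\[
|v^\top z(t)|\le(v^\top\Gamma_\tau v)^{1/2}\big(\norm U/\sigma_u+\norm{\zeta(t)}\big).
\]
Taking the Euclidean norm over $t<T$ proves the lemma. \qed

\section{Proofs for sample complexity upper bounds}\label{app:upper}
\subsection{Proof of Theorem~\ref{th:main}}
Let $\tau=\max(T,n_x)$ and $\Lambda=T\big(\sqrt{n_uT}+\sqrt{n_x}+\sqrt{2\log(2/\varepsilon)}\big)^2$. Then $\Lambda\ge T+d$ and
\begin{equation}\label{eq:Lambda}
\Lambda\le(1+\tfrac\alpha3)n_uT^2+C\alpha^{-1}T\big(n_x+\log(1/\varepsilon)\big).
\end{equation}
The last term is at most $CT\kappa$. By Lemma~\ref{le:gram}, every admissible policy has $\Prob^\pi_\theta[V_T\npreceq\Lambda\Gamma_\tau]\le\varepsilon/2$. Apply Theorem~\ref{th:general} with $\alpha/3$ and $\varepsilon/2$. This changes $\kappa$ by at most a constant factor, and $(1+\frac\alpha3)^2\le1+\alpha$, so \eqref{eq:main} implies its hypothesis. The matrix $Q$ is obtained by projecting a Gaussian matrix onto $\ker\Xi$ and orthonormalizing it. All other steps are linear algebra on matrices of size polynomial in $L$ and $d$. \qed

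\subsection{Proof of Theorem~\ref{th:local}}
Taking $v$ to be an input coordinate shows that $\beta(\theta)\ge\gamma_u^2/\sigma_u^2=n_u$.

\textbf{Upper bound.} Fix $g>g'>(1+\sqrt{\beta(\theta)})^2$. By continuity there is a compact neighborhood of $\theta$ on which all systems are stable, $\Sigma_w\succ0$ and $(1+\sqrt\beta)^2<g'$. The powers of $A$ decay geometrically on it, with uniform constants, and all limits below are uniform over it. Decompose $z(t)=M_tU+z^w(t)$ as in the proof of Lemma~\ref{le:gram}. By Parseval's identity, every admissible policy satisfies
\[
\sum_{t<T}(v^\top M_tU)^2\le\gamma_u^2T\max_\omega\norm{v^\top F(\omega)}^2\le\beta\,T\,v^\top\Gamma_\infty v\qquad\text{for all }v .
\]
By Chebyshev's inequality, $T^{-1}\sum_{t<T}z^w(t)z^w(t)^\top$ converges in probability to a matrix $\preceq\Gamma_\infty$. For $\tau=\lceil\sqrt T\rceil$ we have $\Gamma_\tau\to\Gamma_\infty\succ0$. The triangle inequality now gives $\Prob[V_T\npreceq g'T\,\Gamma_\tau]\to0$, uniformly over admissible policies. Apply Theorem~\ref{th:general} with $\Lambda=g'T$, $\eta=\varepsilon=1/\log T$ and a fixed $\alpha$ such that $(1+\alpha)g'<g$. For $L=\lceil gT\rceil$ we have $\tau\kappa=o(T)$, so its hypothesis holds for large $T$. Hence $g(\theta)\le g$.

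\textbf{Lower bound.} Suppose that $g$ is feasible in the definition of $g(\theta)$, and let $0<\beta'<\beta(\theta)$. By continuity there are $v$ with $v^\top\Gamma_\infty v=1$, a frequency $\omega\in(0,\pi)$, a complex unit vector $p$ and $\gamma'<\gamma_u$ such that $\gamma'^2|v^\top F(\omega)p|^2>\beta'$. The input $u(t)=\sqrt2\gamma'\operatorname{Re}(e^{i\omega t}p)$ is admissible for large $T$.

Let $\theta_T$ be obtained by adding $T^{-1/2}\Sigma_w^{1/2}e_1v^\top$ to $\Theta$. Under $\theta$, the log-likelihood ratio of $\theta_T$ to $\theta$ is
\[
\mathcal L=\sum_ts_t\zeta_t-\frac12\sum_ts_t^2,\qquad s_t=\frac{v^\top z(t)}{\sqrt T},\qquad\zeta_t=e_1^\top\Sigma_w^{-1/2}w(t).
\]
Consider $T$ steps of the sinusoid, or $\lceil gT\rceil$ steps of white noise. In both cases stability gives $\max_t|s_t|\to0$ and $\sum_ts_t^2\to y$ in probability, for a constant $y$. For the sinusoid $y>\beta'$, and for white noise $y=g$. By the martingale central limit theorem, $\mathcal L$ converges in law to $\N(-y/2,y)$. The total variation distance between the data under $\theta$ and $\theta_T$ is $\Expect(1-e^{\mathcal L})_+$. It therefore tends to $1-2\Phi(-\sqrt y/2)$, which is strictly increasing in $y$.

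For large $T$, the system $\theta_T$ lies in any given neighborhood of $\theta$. Driving the simulator with the sinusoid is a Markov kernel applied to the white-noise data, so it cannot increase total variation distance. As the simulation errors vanish, we get $g\ge\beta'$. Let $\beta'\uparrow\beta(\theta)$. \qed

\subsection{Proof of Theorem~\ref{th:episodic}}
\textbf{Full observations.} Take $\Lambda$ as in the proof of Theorem~\ref{th:main}, and let $\tau=T$, $a=\alpha/20$ and $R=\lceil\Lambda/((1-a)^4K)\rceil$. Since $\Lambda\le KT^2$, we have $R\le3T^2$. The stated $K$ thus satisfies the hypothesis of Proposition~\ref{prop:table} with $\varepsilon/2$. That proposition and Lemma~\ref{le:gram} give $(0,\varepsilon)$-faithfulness, and neither restricts $\rho(A)$. The total length is $K(T+R)\le K(T+1)+(1+\frac\alpha4)\Lambda$, and \eqref{eq:Lambda} gives the stated bound.

\textbf{Partial observations.} By superposition, $y(t)$ is a linear function of $u(0),\dots,u(t)$ plus a centered Gaussian process that does not depend on the input. Regressing that process on its own past gives, under every policy,
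\[
y(t)=\Theta_tz(t)+\Sigma_t^{1/2}e(t),\qquad z(t)=\big(y(0),\dots,y(t-1),u(0),\dots,u(t)\big),
\]
with deterministic $\Theta_t,\Sigma_t$ and i.i.d.\ standard Gaussian $e(t)\in\R^{n_y}$. Consequently $z(t)=M_t\zeta$ for deterministic matrices $M_t$, where $\zeta=(U/\sigma_u,e(0),\dots,e(T-1))$ has dimension $\bar d=(n_u+n_y)T$. For the $K$ recorded trajectories, the vectors $\zeta$ form a standard Gaussian matrix $\Omega\in\R^{\bar d\times K}$. Let $Z_t=M_t\Omega$, $Y_t$ and $E_t$ collect their vectors $z(t)$, $y(t)$ and $e(t)$.

At time $t$ the simulator forms $z(t)$ from the simulated history. It chooses a unit vector $q_t$ with $Z_tq_t=z(t)$ and returns $Y_tq_t$. Since $K>\bar d$, this is possible if $z(t)z(t)^\top\preceq Z_tZ_t^\top$, and otherwise the simulator aborts. For the analysis, let $q_t$ be a fixed unit vector from the first abort on. Then $q_t$ depends only on the seed, the recorded inputs and $E_0,\dots,E_{t-1}$. So the vectors $E_tq_t$ are i.i.d.\ standard Gaussian and independent of the seed. The ideal transcript generated by the policy and these innovations has law $\Prob^\pi_\theta$, and it agrees with the simulated transcript until an abort.

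Let $\zeta$ belong to the ideal transcript and let $s^2=2\log(2/\varepsilon)$. By admissibility and (F1), $\norm\zeta\le\sqrt{\bar d}+s$ with probability at least $1-\varepsilon/2$. As $K\ge4(\sqrt{\bar d}+s)^2$, (F1) also gives $\sigma_{\min}(\Omega)\ge\sqrt{\bar d}+s$ with probability at least $1-\varepsilon/2$. On both events $\zeta\zeta^\top\preceq\Omega\Omega^\top$. Multiplying by $M_t$ and $M_t^\top$ shows that no query aborts. \qed

\section{Auxiliary results}\label{app:aux}
We used the following standard facts.
\begin{itemize}
\item[(F1)] \emph{Gaussian concentration} \citep{DS}. Let $\Omega\in\R^{p\times k}$ be standard Gaussian with $p\le k$, and let $s>0$. Each of the bounds $\sigma_{\max}(\Omega)\le\sqrt k+\sqrt p+s$ and $\sigma_{\min}(\Omega)\ge\sqrt k-\sqrt p-s$ fails with probability at most $e^{-s^2/2}$. So does the bound $\norm\zeta\le\sqrt{\tr\Sigma}+s\sqrt{\norm\Sigma}$ for $\zeta\sim\N(0,\Sigma)$.
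\item[(F2)] \emph{Self-normalized bound} \citep[Theorem 1]{APS}. Let $X_1,\dots,X_k$ be predictable vectors and let $\zeta_1,\dots,\zeta_k$ be adapted and conditionally $\N(0,1)$. Put $V=\sum_jX_jX_j^\top$. With probability at least $1-p$,
\[
\Big\lVert(I+V)^{-1/2}\sum_jX_j\zeta_j\Big\rVert^2\le\log\det(I+V)+2\log(1/p).
\]
\item[(F3)] \emph{Corners of orthogonal matrices} \citep[Chapter 7]{Eaton}. If $n+K\le k$, the $n\times K$ corner of a uniformly random $k\times k$ orthogonal matrix has a density proportional to $\det(I-YY^\top)^{(k-K-n-1)/2}$ on $\{YY^\top\prec I\}$.
\item[(F4)] \emph{Nets.} The unit sphere of $\R^n$ has an $r$-net with at most $(1+2/r)^n$ points. If $e$ ranges over a $\frac12$-net, then $\norm M\le2\max_e\norm{Me}$ for every matrix $M$ with $n$ columns.
\end{itemize}

\end{document}
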